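# Positivity and the Nearly Black Crystal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffraction experiment measures the moduli of finitely many Fourier coefficients of a positive object. Crystallographers supply the missing phases by appeal to positivity, and to the fact that the object is nearly black. We prove that this is justified in the standard random model.

Let $k$ point atoms, with weights of bounded ratio, be placed independently and uniformly in a $d$-dimensional cell. With probability tending to one, the $O(k)$ moduli of lowest order determine the crystal exactly, up to translation and inversion, among *all* positive measures of no greater mass. No grid, separation or sparsity constraint is imposed. If the moduli and the mass bound are met to relative error $\Delta$, the coefficients out to half the measured radius, phases included, have mean relative error $O(\Delta)$, uniformly in $k$. The order $k$ is optimal. These are results on uniqueness and stability; we give no fast algorithm.

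**Key Words and Phrases.** Phase Problem. Direct Methods. Positivity Constraints. Superresolution. Minimum $l_1$ Reconstruction.

## 1 Introduction

In an inverse problem one observes $y=Kx+z$, where $x$ is an unknown object, $K$ describes the instrument, and $z$ is noise. Donoho, Johnstone, Hoch and Stern [6] asked why Maximum Entropy (ME) sometimes recovers detail which $K$ seems to have destroyed. For $K$ giving the first $m$ Fourier coefficients of a sequence, they showed that the entropy is incidental. If $x\ge0$ has fewer than $m/2$ nonzero entries, then every positive reconstruction which fits the data is close to $x$, at small noise levels.

They set aside one application, crystallography, because there $K$ is nonlinear: only the moduli of the coefficients are recorded. Yet positivity has been at the base of structure determination since Karle and Hauptman [11], and ME has been proposed as its proper expression [3]. Is a nearly black crystal really determined by positivity and a number of reflections proportional to its number of atoms?

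This cannot hold for every crystal, since distinct crystals may have identical diffraction patterns [16]. The natural setting is Wilson's model [21] of independent uniform atoms, on which the probabilistic direct methods are built.

Existing theory works mostly through the autocorrelation, which has about $k^2$ peaks. When these are distinct, one can prove uniqueness [18] and recover spikes on a line from $O(k^2)$ intensities [1]. On a grid of $n$ points, recovery from oversampled data is known for $k=O(n^{1/2-\delta})$ [10]. Ghosh and Rigollet [9] obtain local stability for special classes of sparse signals. The closest stability result we know is that of Zhang and Zhang [22]. It gives a global Lipschitz bound for positive signals on a *given* random support of size $O(\sqrt n)$. Bendory and Edidin [2] conjecture generic uniqueness on the grid for $k$ proportional to $n$. They list noise, atoms of prescribed types, and continuous positions among the further things a theory must handle.

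With $O(k)$ reflections the autocorrelation is not resolved at all: about $k$ of its peaks fall in every resolution cell. We treat this regime, and make three points.

[I] Positivity and near-blackness do replace the phases. A bounded number of reflections per atom suffices, and the order cannot be improved.

[II] The choice of method is again incidental. Any positive fit which does not exceed the true mass succeeds. The minimum $l_1$ fit does so without being told the mass.

[III] The recovery is stable, and it superresolves. The noise amplification for the phases does not grow with $k$, although the closest atoms are far inside the Rayleigh distance.

Section 2 states the results. Section 3 reduces the main one to three propositions. Section 4 is a summary, and Section 5 contains the proofs.

## 2 Superresolution without Phases

Fix $d\ge1$ and $a_*\ge1$. Let $t_1,\dots,t_k$ be independent and uniform on $(\mathbb R/\mathbb Z)^d$. Let $a_1,\dots,a_k\in[1/a_*,a_*]$ be nonrandom weights, normalized by $\sum a_i^2=k$. Equal weights are allowed. The crystal and its coefficients are

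$$x=\sum_i a_i\delta_{t_i},\qquad \hat x(h)=\sum_i a_i\,e(-h\cdot t_i),\qquad e(\theta)=e^{2\pi\sqrt{-1}\,\theta}.$$

The data are $|\hat x(h)|$ for $h\in\mathbb Z^d$, $0<|h|\le 2N$. A *copy* of $x$ is its image under a map $t\mapsto\pm t+s$. All copies give the same data. We write $\|u\|$ for the total variation of a measure $u$.

**Definition.** *The misfit of a finite positive measure $v$ is*

$$\Delta=\frac1k\Big(\sum_{0<|h|\le2N}\big(|\hat v(h)|-|\hat x(h)|\big)^2\Big)^{1/2}+\frac1k\big(\|v\|-\|x\|\big)_+ .\tag{1}$$

A typical $|\hat x(h)|$ has size $\sqrt k$. So when $N^d$ is of order $k$, $\Delta$ is a relative error. Some control of the mass is unavoidable, since any phases can be made consistent with positivity by adding a large constant background.

We measure a real error $g$ in two ways. Let $\|g\|_{[b]}$ be the supremum of $\int P\,dg$ over real trigonometric polynomials with $|P|\le1$ and frequencies $|h|\le bN$. By duality, this is the least total variation of a measure having the same coefficients as $g$ for $|h|\le bN$. It is the $l_1$ error at that resolution. Let $\|g\|_*$ be the supremum of $\int f\,dg$ over all $f$ with $|\partial^\alpha f|\le N^{|\alpha|}$ for $|\alpha|\le2$. This norm involves no frequency cutoff.

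### 2.1 Results

**Theorem 1** *There is $\rho_0=\rho_0(d,a_*)$ with the following property. Fix $\rho\ge\rho_0$ and let $N=\lceil\rho k^{1/d}\rceil$. With probability tending to one as $k\to\infty$, every finite positive measure $v$ has a copy $x'$ of $x$ such that*

$$\|v-x'\|_{[1]}\le C\Delta k,\qquad \frac1{N^d}\sum_{0<|h|\le N}|\hat v(h)-\hat x'(h)|\le C\Delta\sqrt k,\tag{2}$$

*and, if $\Delta\le1/2$,*

$$\|v-x'\|_*\le \frac{Ck}{\log(1/\Delta)}.\tag{3}$$

*Here $C=C(d,a_*,\rho)$. In particular, $\Delta=0$ only if $v$ is a copy of $x$.*

**Theorem 2** *If the moduli are measured at fewer than $d(k-1)$ pairs of frequencies $\pm h$, then almost surely infinitely many crystals with the same weights, no two of them copies of each other, give the same data as $x$.*

### 2.2 Interpretation

[I] There are about $N^d$ resolution cells, and at most a fraction $\rho^{-d}$ of them contain atoms. Theorem 1 says that a fixed degree of near-blackness suffices, however large the crystal. Theorem 2 says that some bound on the number of atoms per cell is necessary.

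[II] The competitor $v$ need not be atomic, and neither $k$ nor the weights are supplied. Suppose the measured moduli are within $\delta k$ of the true ones in Euclidean norm. The positive measure of least mass which fits them to this tolerance has $\Delta\le2\delta$. So does any other positive fit to this tolerance with mass at most $\|x\|$, such as ME with the mass prescribed. The use of an $l_1$ constraint with Fourier moduli was proposed in [14].

[III] The linear dependence on $\Delta$ in the first bound of (2) is best possible, as $v=(1+\delta)x$ shows. The resolution length is of order $k^{-1/d}$, while the closest two atoms are at a distance of order $k^{-2/d}$. Exact data nevertheless separate them. Bound (3) is a form of the superresolution property of [6] which is uniform in $k$. We do not claim that its logarithmic rate is sharp.

## 3 Why Positivity Suffices

From now on we dilate the cell to $X=(\mathbb R/N\mathbb Z)^d$, so that frequencies are $\xi=h/N$. Put

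$$m=N^d,\qquad \epsilon=k/m,\qquad \ell=\log(1/\epsilon).$$

Constants $c,C>0$ depend only on $d$ and $a_*$. We take $\rho$ large, so that $\epsilon$ is small, and then let $k\to\infty$. "W.h.p." means with probability tending to one.

Fix a Schwartz function $\varphi$ with $\varphi(0)=1$, whose transform is nonnegative, radial, and supported in $1/4<|\xi|<1/2$. Kernels are periodized when used on $X$. For $g=v-x$ put

$$S=\|g\|_{[1]},\qquad W=\sum_i\big(|\varphi*g|+|\nabla\varphi*g|\big)(t_i).$$

Thus $W$ sees the blurred error only at the atoms. The first proposition says that, for positive $v$, this is enough.

**Proposition 1** *W.h.p., every $v\ge0$ with $\Delta\le1$ satisfies $S\le C(W+\Delta k)$.*

The second excludes distant solutions.

**Proposition 2** *W.h.p., every $v\ge0$ with $\Delta\le\epsilon$ can be translated, and inverted if necessary, so that $W\le\epsilon^{c}k$ and*

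$$\sum_i a_i(\nabla\varphi*g)(t_i)=0.\tag{4}$$

The third excludes nearby ones.

**Proposition 3** *Fix $c_1>0$, and let $\epsilon$ be small enough. W.h.p., every $v\ge0$ satisfying (4) and $\Delta k/\epsilon<S\le\epsilon^{c_1}k$ has $W\le C\ell^{-c}S$.*

Suppose $\Delta\le\epsilon$, and align $v$ by Proposition 2. Proposition 1 gives $S\le\epsilon^{c_1}k$ for some $c_1>0$. If $S>\Delta k/\epsilon$, Propositions 1 and 3 give $S\le C(\ell^{-c}+\epsilon)S$, which is absurd. Hence

$$S\le\Delta k/\epsilon.\tag{5}$$

The idea behind Proposition 2 is this. The Fourier synthesis with coefficients $\hat x|\hat x|^2/k$ has a peak of height $2a_i$ at a typical atom. If $v$ fits the data, so does the synthesis with coefficients $\hat x|\hat v|^2/k$. The origin peak of the autocorrelation of $v$ accounts for a height $a_i$. We prove a *pairing rule*, valid for all $v$ at once, which shows that the other $a_i$ can come only from overlaps of $v$ with copies of $x$. A positive $v$ of mass at most $\|x\|$ can supply this much only by concentrating on a single copy.

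Several tools are borrowed. We compress measures by Maurey's random sampling [17], as in [19]; sampling a convolution is also the idea of [5]. Interpolation at separated points follows [4], and the use of products over separated classes follows [15]. The sorting of clusters by scale is in the manner of [8].

## 4 Summary

For crystals of independent uniform atoms, the explanation given in [6] survives the loss of the phases. Near-blackness and positivity give uniqueness and stability from the optimal order of data.

Our value of $\rho_0$ is far too large for practical use, and we have not treated crystals with symmetry. The set of measures fitting the data is not convex, and the theorem does not say how to find one. In experiments, the cost of a leading algorithm grows exponentially in $k^2/m$ [7]. In the present model, Theorem 1 shows that such difficulty is not due to a lack of information.

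## 5 Proofs

### 5.1 Preliminaries

For a function $U$ on the frequencies $|\xi|\le2$, write

$$\|U\|_p=\Big(m^{-1}\sum|U(\xi)|^p\Big)^{1/p},\qquad U^\vee(t)=m^{-1}\sum U(\xi)e(\xi\cdot t).$$

For transforms of measures, these norms are taken over $\Omega=\{0<|\xi|\le2\}$. The *density* of a set $Y$ of frequencies is $|Y|/m$. We write $\tilde u$ for the reflection of $u$, and $r=\big||\hat v|-|\hat x|\big|$. By (1), $\|r\|_2\le\Delta\sqrt k$ and $g(X)\le\Delta k$.

A *cube* $Q$ is one of the $m$ unit cubes of the integer grid. The Plancherel–Pólya inequality states that

$$\sum_Q\sup_Q|U^\vee|^2\le C\|U\|_2^2.\tag{6}$$

It remains true if each $Q$ is replaced by the complex polydisc of radius 2 about its center. Its dual is $\|\hat u\|_2^2\le C\sum_Q|u|(Q)^2$.

**Lemma 1** *W.h.p. the following hold.*

*(a) $\|\hat x\|_{32}\le C\sqrt k$.*

*(b) For each cube $Q$, at most $C\epsilon k$ pairs $(i,j)$ have $t_i+t_j\in Q$, or have $i\ne j$ and $t_i-t_j\in Q$.*

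*(c) For every $U$ and every set $E$ of indices, $\sum_{i\in E}|U^\vee(t_i)|\le C(|E|+\epsilon k)^{1/2}\|U\|_2$.*

**Proof.** The variables $\hat x(\xi)/\sqrt k$ are centered, with bounded moments. Their joint cumulants of order $j\ge3$ are $O(k^{1-j/2})$. Second cumulants between $\xi$ and $\xi'\ne\pm\xi$ vanish. So $\|\hat x/\sqrt k\|_{32}^{32}$ has bounded mean and variance $o(1)$, giving (a).

W.h.p. no cube holds more than $\log k$ atoms. Expose the atoms in order, stopping if this fails. Each new atom forms at most $C\log k$ of the pairs in (b) with earlier atoms, and at most $C\epsilon$ in conditional mean. Azuma's inequality and a union bound over $Q$ give (b). The pairs with $i=j$ number $O(\log k)$.

If $n_Q$ counts the atoms of $E$ in $Q$, then $\sum n_Q^2\le|E|+C\epsilon k$ by (b). Now (c) follows from (6). ∎

By (b), for $\psi=\varphi$ or $\psi=\partial_j\varphi$ we have, uniformly on $X$,

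$$k^{-1}\psi*x*\tilde x=\psi+O(\epsilon),\qquad k^{-1}\psi*x*x=O(\epsilon).\tag{7}$$

**Lemma 2** *Let $s_j$ be finitely many independent random points, each possibly absent, whose laws sum to at most $\nu\le\epsilon$ times Lebesgue measure. With probability at least $1-Ck^{-1/5}$, every real $G=U^\vee$ satisfies*

$$\sum_j|G(s_j)|\le\nu\int|G|+C\big(\sqrt{\nu m}+k^{2/5}\big)\|U\|_{5/4}.$$

**Proof.** Let $Z$ be the supremum of $\sum_j(|G(s_j)|-\mathrm E|G(s_j)|)$ over $\|U\|_{5/4}\le1$. Let $\sigma_j$ be random signs. Symmetrization, contraction [13], and the inequalities of Hölder and Khintchine give

$$\mathrm EZ\le2\,\mathrm E\Big\|\sum_j\sigma_je(\xi\cdot s_j)\Big\|_5\le C(\sqrt{\nu m}+1).$$

The summands are bounded by $C$. Their variances sum to at most $\nu\|U\|_2^2\le\nu m^{3/5}\le k^{3/5}$.

For a supremum of sums of independent centered terms bounded by 1, one has $\operatorname{Var}Z\le\sigma^2+2\mathrm EZ$, where $\sigma^2$ is the largest variance of a sum [12]. So here $\operatorname{Var}Z\le Ck^{3/5}$, and Chebyshev's inequality finishes the proof. ∎

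We also use *Maurey sampling*. Let $u$ be a real measure with $\|u\|\le S$. Convolve it with a Schwartz kernel whose transform is 1 for $|\xi|\le2$ and 0 for $|\xi|\ge4$, and sample the result on the lattice of mesh $1/8$. This gives a lattice measure of variation at most $C_0S$, with the same coefficients for $|\xi|\le2$.

That measure is the mean of $C_0S\zeta$, where $\zeta$ is an average of $s$ independent draws, each a signed unit point mass or zero. By Hoeffding's inequality,

$$P\big\{|C_0S\hat\zeta(\xi)-\hat u(\xi)|>\tau S/\sqrt s\big\}\le4e^{-c\tau^2}.\tag{8}$$

For $s\le m$ there are at most $(Cm/s)^s$ possible $\zeta$.

### 5.2 Errors which Preserve the Moduli are Spread Out

**Lemma 3** *W.h.p. the following holds for every real $g=v-x$, every $b\in[1,2]$, and every $0<S\le k^2$ such that $\|g\|_{[b]}\le S$ and $\|r\|_2\le S/\sqrt k$. For all $M\ge\ell^7$,*

$$\text{the density of }\{\xi\in\Omega:\ |\xi|\le b,\ |\hat g|>MS/\sqrt k\}\text{ is at most }CM^{-4/3}.\tag{9}$$

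*Consequently $\|1_{|\xi|\le b}\,\hat g\|_{5/4}\le C\ell^7S/\sqrt k$.*

**Proof.** We first show that $\hat x$ is unlikely to lie near prescribed lines at many frequencies.

Take an independent copy $(t_i')$ of the positions. Let $I$ consist of those $i$ for which each of $t_i,t_i'$ is at distance more than 1 from the other $2k-1$ points. By Lemma 1(b) for $2k$ points, w.h.p. $|I|\ge(1-C\epsilon)k$.

For $|\omega|=1$, the square of $\operatorname{Re}\,\omega(e(-\xi\cdot t_i)-e(-\xi\cdot t_i'))$ has mean 1 and is at most 4. By Hoeffding's inequality, w.h.p. its sum over $i\in I$ is at least $k/4$, for all $\xi\in\Omega$ and all $\omega$.

Condition on the configuration up to interchanges of $t_i$ and $t_i'$ for $i\in I$. Both events are determined by this conditioning; assume that they hold. What remains random is a vector of independent signs. Fix $Y\subset\Omega$, unit complex numbers $\omega_\xi$, and reals $\beta_\xi$, and put

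$$Z=\sum_{\xi\in Y}\big|\operatorname{Re}(\omega_\xi\hat x(\xi))+\beta_\xi\big|.$$

By symmetry and Khintchine's inequality, $\mathrm EZ\ge2c|Y|\sqrt k$. As a function of the signs, $Z$ is convex. By the dual of (6) it is Lipschitz with constant $C\sqrt{m|Y|}$.

A convex $L$-Lipschitz function of independent signs deviates from its mean by $\tau L$ with probability at most $Ce^{-c\tau^2}$ [20]. Thus

$$P\{Z\le c|Y|\sqrt k\}\le Ce^{-ck|Y|/m}.\tag{10}$$

Since $|\hat g|\le S$ for $|\xi|\le b$, it suffices to treat $M=2^j\ell^7\le\sqrt k$. Suppose the set in (9) has density greater than $M^{-4/3}$. Apply Maurey sampling, with $s=\lceil kM^{-3/2}\rceil$, to a measure attaining $\|g\|_{[b]}$. Put $z=C_0S\hat\zeta$.

Call a frequency with $0<|\xi|\le b$ *bad* if $|z-\hat g|$ or $r$ exceeds $M^{7/8}S/\sqrt k$, or if $|\hat x|>M^{1/16}\sqrt k$. By (8), Markov's inequality and Lemma 1(a), we can choose $\zeta$ so that the bad frequencies have density at most $CM^{-7/4}$. Hence

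$$Y=\{0<|\xi|\le b:\ C_0|\hat\zeta|>M/(2\sqrt k)\}$$

has density at least $M^{-4/3}/2$.

At a good $\xi\in Y$ we have $\big||\hat x+z|-|\hat x|\big|\le4M^{-1/8}|z|$. This forces $|z|\le4|\hat x|$. Multiplying by $(|\hat x+z|+|\hat x|)/(2|z|)$, we get

$$\big|\operatorname{Re}(\omega_\xi\hat x)+|z|/2\big|\le12M^{-1/16}\sqrt k,\qquad\omega_\xi=\bar z/|z|.$$

Put $\beta_\xi=\min(C_0\lceil S\rceil|\hat\zeta|/2,\ 2M^{1/16}\sqrt k)$. At good frequencies of $Y$ this is $|z|/2+O(1)$. By Lemma 1(a), the bad frequencies contribute at most $CM^{-27/16}m\sqrt k$ to $Z$. Altogether $Z\le CM^{-1/16}|Y|\sqrt k$, so the event in (10) occurs.

The triple $(Y,\omega,\beta)$ is determined by $\zeta$, $\lceil S\rceil$ and the set $\{|\xi|\le b\}$. The logarithm of the number of choices is at most

$$CkM^{-3/2}(\ell+\log M)+C\log k.$$

Since $\ell^7\le M\le\sqrt k$, this is a small fraction of $kM^{-4/3}$, which is at least $k^{1/3}$. A union bound over the choices and over $M$ proves (9). Integrating the tail gives the last assertion. ∎

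### 5.3 Proof of Proposition 1

#### 5.3.1 Separated atoms

**Lemma 4** *There is a constant $D$ such that the following hold for every $D$-separated set $\Lambda$ in a torus of side at least $D$.*

*(a) There is a trigonometric polynomial $F$ with frequencies $|\xi|\le1$, vanishing on $\Lambda$, such that*

$$c\min(1,\operatorname{dist}(t,\Lambda))^2\le F(t)\le1,\qquad1-F(t)\le C\sum_{s\in\Lambda}(1+|t-s|)^{-2d}.$$

*(b) If a real measure $u$ is nonnegative off $\Lambda$, then*

$$\|u\|_*\le Cu(X)_++C\sum_{s\in\Lambda}\big(|\varphi*u|+|\nabla\varphi*u|\big)(s)\le C'\|u\|_{[1/2]}.$$

**Proof.** The function $\varphi$ has negative definite Hessian at 0. Outside any neighborhood of 0, $|\varphi|$ is bounded away from 1. Given $f$ with $\|f\|_{C^2}\le1$, seek

$$P_f(t)=\sum_{s\in\Lambda}\big(\alpha_s\varphi(t-s)+\beta_s\cdot\nabla\varphi(t-s)\big)$$

agreeing with $f$ to first order on $\Lambda$. The linear system is a fixed invertible block diagonal matrix, plus a perturbation whose $l_\infty$ operator norm tends to 0 as $D\to\infty$. So it has a bounded solution.

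For $f=1$ we get $\alpha_s\to1$ and $\beta_s\to0$. Then $P_1$ is uniformly close in $C^2$ to $\varphi(t-s)$, where $s$ is the nearest point of $\Lambda$. Hence $F=1-P_1^2$ satisfies (a).

By Taylor's theorem, $|f-P_f|\le C(1-P_1)$. The function $C(1-P_1)+P_f-f$ is therefore nonnegative, and it vanishes on $\Lambda$. Its integral against $u$ is nonnegative, which gives the first inequality of (b).

The second holds because a sum $\sum_s\pm\varphi(s-\cdot)$, or such a sum of derivatives, is a bounded polynomial with frequencies $|\xi|\le1/2$. ∎

#### 5.3.2 Sorting the clusters

W.h.p. the atoms are contained in a Poisson process $\Pi$ of intensity $2\epsilon$. Put $J=10(d+1)$. Define scales by $L_{n+1}=L_n^J$ and $L_1=\epsilon^{-1/(100d)}$, for $n\ge0$. Put $R_0=1$, and $R_n=\lfloor L_n^{1/10}\rfloor$ for $n\ge1$.

Start with $\Pi_0=\Pi$. Let $\Lambda_n$ consist of those $t\in\Pi_n$ such that

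- the ball $B(t,L_n)$ contains at most $R_n$ points of $\Pi_n$, and
- the ball $B(t,L_{n+1}^{-60})$ contains no other point of $\Pi$.

Set $\Pi_{n+1}=\Pi_n\setminus\Lambda_n$. Let $n_*$ be the last $n$ with $L_n\le k^{1/(30d)}$.

**Lemma 5** *W.h.p. $\Pi_{n_*+1}$ is empty, and for $1\le n\le n_*$ and all real $G=U^\vee$,*

$$\sum_{s\in\Lambda_n}|G(s)|\le L_n^{-2d}\Big(\int|G|+\sqrt k\,\|U\|_{5/4}\Big).\tag{11}$$

**Proof.** Let $q_n$ be the probability that a given cube meets $\Pi_n$. We claim that $q_n\le\epsilon L_n^{-60d}$ for $1\le n\le n_*+1$. For $n=1$ this follows from $q_1\le C\epsilon^2L_0^d$.

Membership of $t$ in $\Pi_n$ depends only on $\Pi\cap B(t,2L_{n-1})$. If a cube meets $\Pi_{n+1}$, then one of three things happens.

- It contains a point with a neighbor within $L_{n+1}^{-60}$.
- Within distance $2L_n$ there are $3J$ cubes meeting $\Pi_n$, at mutual distances greater than $4L_{n-1}$.
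- Within that distance, some ball of radius $CL_{n-1}$ about the center of a cube holds $R_n/(3J)$ points of $\Pi$.

Since $R_n=\lfloor L_{n-1}^{d+1}\rfloor$, it follows that

$$q_{n+1}\le C\epsilon^2L_{n+1}^{-60d}+(CL_n^dq_n)^{3J}+CL_n^de^{-R_n/(3J)}\le\epsilon L_{n+1}^{-60d}.$$

This proves the claim. In particular $mq_{n_*+1}\le1/k$.

For (11), cut each side of $X$ into an even number of equal intervals, of length between $5L_n$ and $10L_n$. The resulting boxes fall into $2^d$ parity classes. Within a class, the parts of $\Lambda_n$ in different boxes are independent. Each box holds at most $CR_n$ points of $\Lambda_n$.

Taking the $j$-th point of each box in a class, we split $\Lambda_n$ into $CR_n$ families. Lemma 2 applies to each, with $\nu=R_nq_n$. As $k^{2/5}\le\sqrt k\,L_n^{-3d}$, summing gives (11). The total probability of failure is at most $Ck^{-1/5}\sum_{n\le n_*}R_n=o(1)$. ∎

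Greedy coloring splits $\Lambda_n$ into at most $R_n$ classes, each $L_n$-separated. To each class attach the polynomial of Lemma 4(a), at the length scale $\sqrt{L_n}$. Its frequencies are at most $L_n^{-1/2}$.

Let $F_{>n}$ be the product of these factors over all levels greater than $n$, with $F_{>n_*}=1$. Its frequencies are at most $\gamma_n=L_{n+1}^{-1/3}$. Any product of distinct factors has frequencies at most $1/2$.

Use $1-\prod F\le\sum(1-F)$, and apply (11) to the translates of $G$. This gives

$$\int(1-F_{>n})|G|\le CL_{n+1}^{-3d/2}\Big(\int|G|+\sqrt k\,\|U\|_{5/4}\Big).\tag{12}$$

Next we show that, for $0\le n\le n_*$ and every $v\ge0$,

$$\|F_{>n}\,g\|_*\le\exp(L_n^{1/8})\,S.\tag{13}$$

There are at most $2R_n$ classes of level at most $n$. For each such class $\mathcal C$, let $H_{\mathcal C}$ be the product of the factors of the other such classes. The measure $H_{\mathcal C}F_{>n}g$ is nonnegative off $\mathcal C$. By Lemma 4(b), its norm $\|\cdot\|_*$ is at most $C\|H_{\mathcal C}F_{>n}g\|_{[1/2]}\le CS$.

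Put $H=\sum_{\mathcal C}H_{\mathcal C}$. The points of these classes are $L_{n+1}^{-60}$-separated. Considering the class of the point nearest to $t$, we find $H(t)\ge\exp(-CR_n\log L_n)$. By Bernstein's inequality, $\|H\|_{C^2}\le CR_n$. Hence $\|1/H\|_{C^2}\le\exp(CR_n\log L_n)$.

Writing $F_{>n}g=H^{-1}\sum_{\mathcal C}H_{\mathcal C}F_{>n}g$ gives (13).

#### 5.3.3 The iteration

We may assume $S>\Delta k$. Then Lemma 3 applies for every $b\in[1,2]$, with $\|g\|_{[b]}$ in the role of $S$.

Suppose $1\le b\le2-2\gamma_n$. Let $G$ be the convolution of $g$ with a kernel of $L_1$ norm at most $C\gamma_n^{-d}$, whose transform lies in $[0,1]$, equals 1 for $|\xi|\le b+\gamma_n$, and vanishes for $|\xi|\ge b+2\gamma_n$. By (12) and Lemma 3,

$$\begin{aligned}\|(1-F_{>n})g\|_{[b]}&\le\int(1-F_{>n})|G|\\&\le CL_{n+1}^{-3d/2}(\gamma_n^{-d}+\ell^7)\|g\|_{[b+2\gamma_n]}\le L_{n+1}^{-1}\|g\|_{[b+2\gamma_n]}.\end{aligned}\tag{14}$$

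The zero frequency adds only $m^{-4/5}|g(X)|$ to $\|U\|_{5/4}$, which is harmless here.

For $n=0$ we improve on (13). Apply Lemma 4(b) to $F_{>0}g$, taking for $\Lambda$ the atoms which lie in $\Lambda_0$. Writing $F_{>0}g=g-(1-F_{>0})g$ on the right side, we get

$$\|F_{>0}g\|_*\le C(W+\Delta k)+C\|(1-F_{>0})g\|_{[1]}.$$

By Bernstein's inequality, $\|\cdot\|_{[b]}\le C\|\cdot\|_*$ for $b\le2$. Combining these bounds,

$$\|g\|_{[b]}\le B_n+\tfrac12\|g\|_{[b+2\gamma_n]}.\tag{15}$$

Here $B_0=C(W+\Delta k)$, and $B_n=C\exp(L_n^{1/8})S$ for $n\ge1$. The last term of (15) is absent when $n=n_*$.

Start from $b=1$. For $n=0,1,\dots,n_*-1$ in turn, apply (15) $\lceil L_{n+1}^{1/4}\rceil$ times. Finish with one application at $n_*$. The total increase of $b$ is at most $4\sum L_{n+1}^{-1/12}<1$, so every step is legitimate. We obtain

$$S\le2B_0+CS\sum_{n\ge1}2^{-L_n^{1/4}}\exp(L_n^{1/8})\le2B_0+S/2.$$

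This proves Proposition 1. ∎

### 5.4 The Pairing Rule

Put $\eta=\epsilon^{1/30}$, and fix a constant $B$ depending only on $a_*$. We shall use two thresholds, $M=\ell^{10}$ and $M=\eta^{-1/4}$. For either, put $\kappa=\ell^2/M^2$, so that $\kappa\ge\sqrt\eta$. We identify a set of frequencies with its indicator.

**Lemma 6** *There is a nonrandom family $\mathcal X_M$ of symmetric subsets of $\Omega$, with $\log|\mathcal X_M|\le C\kappa k\ell$, having this property. For every real $u$ with $\|u\|\le Bk$, some $\chi\in\mathcal X_M$ satisfies*

$$\|\chi\hat u\|_{18}\le CM\sqrt k,\qquad\{\chi=0,\ |\hat u|\le M\sqrt k\}\text{ has density at most }\epsilon.$$

**Proof.** Use Maurey sampling with $s=\lceil\kappa k\rceil$, and let $\chi=\{|C_0Bk\hat\zeta|\le2M\sqrt k\}$. By (8), the sampling error at each frequency has $L_{18}$ norm at most $CM\sqrt k$. It exceeds $M\sqrt k$ with probability at most $4e^{-c\ell^2}$. By Markov's inequality, some sample has both properties. ∎

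We also need the fact that copies of the crystal barely overlap. Let $A$ be a union of $O(\eta^{-6})$ cubes, and let $\mu\ge0$ give mass $O(1/\eta)$ to every cube. On the event of Lemma 1,

$$\sum_i\big(\mu(t_i-A)+\mu(A-t_i)\big)\le\|\mu\|+\eta k.\tag{16}$$

To see this, let $n(t)$ count how many of the $2k$ sets contain $t$, and use $n\le1+n(n-1)$. For each pair of cubes of $A$, Lemma 1(b) allows $O(\epsilon k)$ intersections, each of mass $O(1/\eta)$. So $\int n(n-1)\,d\mu=O(\eta^{-13}\epsilon k)$, which proves (16).

For $\chi\in\mathcal X_M$, and $\psi$ equal to $\varphi$ or some $\partial_j\varphi$, define the real functions

$$[u_1,u_2]=k^{-1}(\chi\hat\psi\,\hat u_1\hat u_2)^\vee,\qquad[u_1,u_2,u_3]=[u_2,u_3]*u_1.$$

Both brackets are symmetric in their arguments.

Given a positive measure $\lambda$, call a cube *light* if $\lambda(Q)\le1/\eta$. Write $u^\circ$ for the restriction of $u$ to the light cubes.

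**Lemma 7** *W.h.p., for every $\lambda\ge0$ with $\|\lambda\|\le Bk$ there is a set $A\ni0$, a union of $O(\eta^{-6})$ cubes, with the following property. Let $\chi\in\mathcal X_M$. Let $u_1,u_2,u_3$ be real measures with $|u_j|\le\lambda$ and $\|\chi\hat u_j\|_{18}\le\sqrt{k/\eta}$. Then, at all but $C\kappa k$ atoms,*

$$[u_1,u_2,u_3]=(1_A[u_2,u_3])*u_1^\circ+(1_A[u_1,u_3])*u_2^\circ+(1_A[u_1,u_2])*u_3^\circ+O(\eta).\tag{17}$$

*Moreover, at all but $C\eta k$ atoms, every function $P$ satisfies*

$$(1_AP)*x^\circ(t_i)=a_iP(0),\qquad(1_AP)*\tilde x^\circ(t_i)=0.\tag{18}$$

**Proof.** Let $A$ consist of the cube containing 0 and all cubes $Q$ with $\sum_i\lambda^\circ(t_i-Q)>\eta^6k$. A union of $\lceil(B+2)\eta^{-6}\rceil$ such cubes would violate (16). So $A$ has the stated size, and

$$\sum_i\lambda^\circ(t_i-A)\le Ck.\tag{19}$$

Equations (18) hold if $t_i$ is in a light cube, no $t_i+t_j$ lies in $A$, and no $t_i-t_j$ with $j\ne i$ lies in $A$. At most $B\eta k$ cubes are not light, so by Lemma 1(b) this excludes $O(\eta k)$ atoms.

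*Step 1: thinning one factor.* Keep the atoms fixed. For each $j$, independently, make $s=\lceil\eta k\rceil$ draws from the subprobability measure $|u_j^\circ|/(Bk)$. Give each point drawn the weight $\pm Bk/s$, with the sign of $u_j$ there. The resulting measure $u_j'$ has mean $u_j^\circ$.

Put $u_j^\sharp=u_j-u_j^\circ+u_j'$. This measure has variation at most $2Bk$ and is carried by $O(\eta k)$ cubes. For any function $P$,

$$\operatorname{Var}(P*u_j')(t)\le(B/\eta)\,(P^2*\lambda^\circ)(t).\tag{20}$$

By Hoeffding's inequality, also $\mathrm E\|\chi\hat u_j^\sharp\|_{18}^{18}\le C(k/\eta)^9$.

Let $P=U^\vee$ be independent of $u_j'$, with $\mathrm E\|U\|_2^2\le C\eta^{-2}$. We have the identity

$$P*u_j-(1_AP)*u_j^\circ-P*u_j^\sharp=(1_{A^c}P)*(u_j^\circ-u_j')-(1_AP)*u_j'.$$

By (20), (6) and the definition of $A$, the mean squares of the first term on the right, summed over the atoms, total at most $C\eta^{-1}\cdot\eta^6k\cdot\eta^{-2}$. So that term exceeds $\eta$ in size at $O(\eta k)$ atoms, in expectation.

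The second term vanishes at $t_i$ unless a point was drawn in $t_i-A$. By (19), this too concerns $O(\eta k)$ atoms in expectation.

*Step 2: thinning all three.* Apply Step 1 for $j=1,2,3$, with $P=[u_2,u_3]$, $[u_1^\sharp,u_3]$ and $[u_1^\sharp,u_2^\sharp]$ respectively. This gives (17) with two changes. There is an extra term $[u_1^\sharp,u_2^\sharp,u_3^\sharp]$, and some arguments of the pair brackets carry a $\sharp$.

By (20), (6) and $\lambda^\circ(Q)\le1/\eta$, removing one $\sharp$ from a pair bracket changes its value at any point by $O(\eta^{-3}/k)$ in mean square. By (19), the total effect at the atoms is $o(k)$ in expectation. So these marks may be dropped.

Let $\theta$ be the radial projection of $\mathbb C$ onto the disc of radius $\sqrt k/\eta$. Put

$$V=k^{-1}\chi\hat\psi\;\theta(\hat u_1^\sharp)\,\theta(\hat u_2^\sharp)\,\theta(\hat u_3^\sharp).$$

By the bound on 18th moments, $V$ differs from the transform of the extra term by at most $C\eta^{12}\eta^{-9}k$ in expected squared norm $\|\cdot\|_2^2$. By Lemma 1(c), the two functions differ by more than $\eta$ at $O(\sqrt\eta\,k)$ atoms, in expectation.

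Choose a realization for which all the exceptional sets together have $O(\sqrt\eta\,k)$ atoms. It remains to show that, w.h.p., every possible $V$ has $V^\vee=O(\eta)$ at all but $C\kappa k$ atoms.

*Step 3: a net.* Consider the measures $u$ of variation at most $2Bk$ carried by $O(\eta k)$ cubes. We claim that their transforms have an $\epsilon\sqrt k$-net in $\|\cdot\|_2$, of log-cardinality at most $C\eta k\ell^{d+1}$.

Record the cubes and the integers $w_Q=1+\lfloor|u|(Q)\rfloor$. There are at most $e^{C\eta k\ell}$ such records. In each cube, record to accuracy $\epsilon$ the moments of $u$ about the center, of order less than $C\log(w_Q/\epsilon)$. The logarithm of the number of choices is at most

$$C\sum_Q\log^{d+1}(w_Q/\epsilon)\le C\ell^{d+1}\sum_Q(1+\eta w_Q)\le C\eta k\ell^{d+1}.$$

Let $u$ and $u''$ have the same record, and let $P=U^\vee$ with $\|U\|_2\le1$. Taylor expansion and Cauchy's estimates give $|\int_QP\,d(u-u'')|\le C\epsilon P_Q$, where $P_Q$ is the supremum of $|P|$ on the polydisc of radius 2. Summing with (6) gives $\|\hat u-\hat u''\|_2\le C\epsilon\sqrt{\eta k}$. This proves the claim.

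*Step 4: counting.* Replacing the three transforms by points of the net changes $V$ by at most $C\eta^{-2}\epsilon\sqrt k$ in $\|\cdot\|_2$. By Lemma 1(c) this is negligible. The resulting functions $V$ form a nonrandom family of log-cardinality at most $C\kappa k\ell$.

Each has $\|V\|_2\le C\eta^{-3}\sqrt k$. By (6), $|V^\vee|$ exceeds $\eta$ in at most $C\eta^{-8}k$ cubes, which fill a fraction $C\eta^{22}$ of $X$. For $n\ge\eta k$, the chance that $n$ atoms fall in these cubes is at most

$$(C\eta^{22}k/n)^n\le e^{-n\ell/2}.$$

Take $n=C'\kappa k$ with $C'$ large, and use a union bound. ∎

### 5.5 Proof of Proposition 2

Take $\psi=\varphi$, $M=\eta^{-1/4}$ and $\lambda=x+\tilde x+v+\tilde v$. Choose $\chi$ by Lemma 6 for $u=v$. Then Lemma 7 applies to $x,\tilde x,v,\tilde v$. In this proof, *small* means $O(\epsilon^c)$, and *most* means all but a small fraction.

Since $|\hat v|\le|\hat x|+r$, we have $\|\hat v\|_2\le C\sqrt k$. So $\{\chi=0\}$ has density $O(M^{-2})$. By Lemma 1(a), both $\|(1-\chi)\hat x\|_2/\sqrt k$ and $\|(1-\chi)\hat v\|_2/\sqrt k$ are small.

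Hence, for $u_1,u_2$ among these four measures, $[u_1,u_2]$ differs from $k^{-1}\varphi*u_1*u_2$ by a uniformly small amount. By (7) and the bound on $r$, both $[x,\tilde x](0)-1$ and $[v,\tilde v](0)-1$ are small.

By (17) and (18), at most atoms and up to small errors,

$$\begin{aligned}[x,x,\tilde x](t_i)&=2a_i,\\ [x,v,\tilde v](t_i)&=a_i+(1_A[x,\tilde v])*v^\circ(t_i)+(1_A[x,v])*\tilde v^\circ(t_i).\end{aligned}\tag{21}$$

The two left sides nearly agree. Indeed, interpolation gives $\|\chi r\|_4\le\|r\|_2^{1/3}\|\chi r\|_8^{2/3}\le C\epsilon^{1/3}M\sqrt k$. So their transforms differ in $\|\cdot\|_2$ by at most

$$Ck^{-1}\|\hat x\|_8\,\|\chi r\|_4\,\big\|\chi(|\hat v|+|\hat x|)\big\|_8\le C\epsilon^{1/3}M^2\sqrt k.$$

By Lemma 1(c), the difference is small at most atoms.

Let $\Theta\ge0$ be the larger of the maxima of $k^{-1}\varphi*x*\tilde v$ and $k^{-1}\varphi*x*v$. Since $v\ge0$, (21) shows that for most $i$,

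$$a_i\le(\Theta+C\epsilon^c)\big(v^\circ(t_i-A)+\tilde v^\circ(t_i-A)\big)+C\epsilon^c.$$

Sum over these $i$. Apply (16), with $\mu$ the restriction of $v$ to the light cubes and their reflections. We get

$$\|x\|-C\epsilon^ck\le(\Theta+C\epsilon^c)(\|v\|+\eta k).$$

But $\|v\|\le\|x\|+\epsilon k$ and $\|x\|\ge k/a_*$. Hence $\Theta\ge1-C\epsilon^c$.

Translate and invert $v$ so that $\Theta$ is the value of $k^{-1}\varphi*x*\tilde v$ at 0. The gradient vanishes there. Since $\nabla\varphi$ is odd, $\sum_ia_i(\nabla\varphi*x)(t_i)=0$ as well, and (4) follows. Finally,

$$m^{-1}\sum\hat\varphi\,|\hat g|^2=m^{-1}\sum\hat\varphi\,(|\hat v|^2+|\hat x|^2)-2\Theta k\le C\epsilon^ck.$$

Lemma 1(c) now gives $W\le\epsilon^ck$, with a smaller $c$. ∎

### 5.6 Proof of Proposition 3

Let $\psi$ be $\varphi$ or $\partial_j\varphi$. Only frequencies $|\xi|\le1$ occur below, and we restrict all norms to them.

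Choose a real measure $u$ with $\|u\|\le k$ and $\hat u=(k/S)\hat g$ on these frequencies. We must show that

$$\sum_i|\psi*u(t_i)|\le C\ell^{-c}k.\tag{22}$$

Take $M=\ell^{10}$, so that $\kappa=\ell^{-18}$. Choose $\chi$ by Lemma 6 for $u$. Put

$$f=(\chi\hat\psi\hat u)^\vee,\qquad\Psi=(\chi\hat\psi)^\vee.$$

*Step 1: the cutoff is harmless.* By hypothesis $\|r\|_2\le\epsilon S/\sqrt k$, so Lemma 3 applies. Together with Lemma 6, it shows that $\{\chi=0\}$ has density $O(M^{-4/3})$, and that

$$\|(1-\chi)\hat u\|_{5/4}\le C\ell^{-c}\sqrt k.$$

It also gives $\|\hat u\|_1\le C\ell^7\sqrt k$. Interpolating with the bound on $\|\chi\hat u\|_{18}$,

$$\|\chi\hat u\|_2\le C(\ell^7)^{8/17}(\ell^{10})^{9/17}\sqrt k=C\ell^{-7/17}\sqrt{k/\kappa}.\tag{23}$$

We have $\int|\psi*u-f|\le Ck+C\sqrt m\,\|\chi\hat u\|_2\le CMk/\sqrt\epsilon$. Lemma 2 for the atoms, with $\nu=\epsilon$, therefore gives

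$$\sum_i|(\psi*u-f)(t_i)|\le C\ell^{-c}k.\tag{24}$$

By (7), Lemma 1(a) and the bound on the density of $\{\chi=0\}$, we have, uniformly on $X$,

$$[x,\tilde x]=\Psi+O(\ell^{-c}),\qquad[x,x]=O(\ell^{-c}).\tag{25}$$

*Step 2: linearization.* Since $\hat v=\hat x+\hat g$,

$$\hat g|\hat x|^2+\overline{\hat g}\,\hat x^2=\hat x\big(|\hat v|^2-|\hat x|^2\big)-|\hat g|^2\hat x.$$

As $r\le|\hat g|$, the right side has modulus at most $2r|\hat x|^2+2|\hat g|^2|\hat x|$. Multiplied by $\chi\hat\psi/S$, the left side is the transform of $[u,x,\tilde x]+[\tilde u,x,x]$.

Now $\|\chi\hat g\|_8\le CMS/\sqrt k$. By interpolation, $\|\chi r\|_4\le C\epsilon^{1/3}MS/\sqrt k$. Hölder's inequality and Lemma 1 yield

$$\sum_i\big|[u,x,\tilde x](t_i)+[\tilde u,x,x](t_i)\big|\le C\big(\epsilon^{1/3}M+M^2S/k\big)k\le\ell^{-1}k.\tag{26}$$

*Step 3: pairing.* Apply Lemma 7 with $\lambda=|u|+|\tilde u|+x+\tilde x+\sqrt k\,\delta_0$. For large $k$ the cube containing 0 is not light. Outside a set $E$ of $C\kappa k$ atoms, and up to errors $O(\eta)$,

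$$\begin{aligned}[u,x,\tilde x](t_i)&=(1_A[x,\tilde x])*u^\circ(t_i)+a_i[u,\tilde x](0),\\ [\tilde u,x,x](t_i)&=(1_A[x,x])*\tilde u^\circ(t_i)+2a_i[\tilde u,x](0),\\ f(t_i)=[u,\sqrt k\delta_0,\sqrt k\delta_0](t_i)&=(1_A\Psi)*u^\circ(t_i).\end{aligned}$$

Put $\bar f=[u,\tilde x](0)=k^{-1}\sum_ia_if(t_i)$. The substitution $\xi\mapsto-\xi$ shows that $[\tilde u,x](0)=\pm\bar f$, according as $\psi$ is even or odd.

Add the first two equations and subtract the third. By (25), (19) and (26),

$$\sum_{i\notin E}\big|f(t_i)+(1\pm2)a_i\bar f\big|\le C\ell^{-c}k.\tag{27}$$

By Lemma 1(c) and (23), both $\sum_{i\in E}|f(t_i)|$ and $|E|\,|\bar f|$ are at most $C\ell^{-7/17}k$. So (27) holds with the sum over all atoms.

If $\psi=\varphi$, the terms in (27), weighted by $a_i$ and summed without absolute values, give $4k\bar f$. Hence $|\bar f|\le C\ell^{-c}$. If $\psi=\partial_j\varphi$, the same bound follows from (4) and (24).

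In either case $\sum_i|f(t_i)|\le C\ell^{-c}k$. With (24), this proves (22). ∎

### 5.7 Proof of Theorem 1

Constants may now depend on $\rho$. Translating or inverting $v$ does not change $\Delta$, and is equivalent to changing the copy of $x$.

If $\Delta>\epsilon$, all the assertions follow from $\|g\|\le C(1+\Delta)k$ and $|\hat g|\le2|\hat x|+r$.

Let $\Delta\le\epsilon$, and align $v$ as in Section 3. The first bound in (2) is (5). For $\Delta>0$, the second follows from Lemma 3, with $\Delta k/\epsilon$ in the role of $S$. For $\Delta=0$ it follows from the first.

To prove (3), note that for $0\le n\le n_*$,

$$\|g\|_*\le\|F_{>n}g\|_*+\int(1-F_{>n})\,dg+2\int(1-F_{>n})\,dx.$$

The first term is bounded by (13), and the second is at most $S$. In the third, replace $x$ by its convolution $G$ with a fixed Schwartz kernel whose transform is 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Then (12) and Lemma 1(a) bound it by $Ck/L_{n+1}$. Thus

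$$\|g\|_*\le C\exp(L_n^{1/8})\,\Delta k+Ck/L_{n+1},$$

with the last term absent if $n=n_*$.

Take the largest $n\le n_*$ with $\exp(L_n^{1/8})\le\Delta^{-1/2}$. Either $n=n_*$, or $L_{n+1}\ge(\frac12\log(1/\Delta))^8$. Both cases give (3). If there is no such $n$, then $\Delta$ is bounded below by a constant, and (3) is trivial. If $\Delta=0$, then $n=n_*$ and $g=0$. ∎

### 5.8 Proof of Theorem 2

Translate so that $t_1=0$. The other positions are uniform on a torus of dimension $d(k-1)$. The squared moduli define a real analytic map from this torus into a space of lower dimension.

Outside a closed null set, this map has constant rank. By the constant rank theorem, almost every configuration lies on a fibre of positive dimension. The copies of any one crystal account for only finitely many labelled configurations with $t_1=0$. So the fibre contains infinitely many crystals, no two of them copies of each other. ∎
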